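# A Ceiling on the Tokens Saved by Terminal Costs in Rollout Control of Generic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rollout control under a token bucket of size $b$, token rate $g$ and transmission cost $c>g$. Jaumann, Wildhagen and Allgöwer added a terminal cost on the bucket level. For non-integer $c/g$, they proved that the level at the sampling instants is eventually at least $e=\max\{0,b-(N-M)g\}$, where $N$ is the horizon and $M$ is the number of steps applied per optimization. We show that this floor is also a ceiling, up to an additive constant. Let the plant be continuously differentiable, with the origin in the interior of its constraints and a linearization outside a null set. Let the terminal cost be minimal at the equilibrium with a full bucket. Then in every closed loop that converges without hitting the origin, the level eventually stays below $e+Dc$. The constant $D$ is independent of $b$, $N$, $M$ and the terminal cost, but must depend on the plant. If $b$ and $(N-M)g$ are at least $Dc$, the converged loop transmits at the maximal rate $g/c$.

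We then take unconstrained linear plants with a fixed quadratic terminal weight, no terminal constraint on the plant, and $M\ge\lceil c/g\rceil$. For almost all plants and initial states, the origin is never hit and the transmission rate is at least $1/(3\lceil c/g\rceil-2)$. If instead the stage and terminal costs both decrease strictly with the bucket level, convergence to the origin fails.

## 1. Introduction

In a Networked Control System (NCS), the controller shares a communication medium with other users and has to limit its traffic. Rollout control does this by optimizing inputs and transmission times together over a receding horizon (Antunes and Heemels, 2014). The token bucket traffic specification (TS) was brought to control by Linsenmayer and Allgöwer (2018) and combined with rollout control by Wildhagen et al. (2019). Its attraction is that tokens left unused near a set point can pay for a burst of transmissions later.

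Jaumann, Wildhagen and Allgöwer (2019), cited as JWA below, gave two mechanisms for building up such a reserve. The first is a terminal cost on the bucket level, which for non-integer $c/g$ drives the sampled level into the sector $[e,b]$. The second uses an additional stage cost and a direct link exempt from the TS, and drives the level to $b$. JWA note that the sector is wide for long horizons, and they observe this widening in a simulation. Token saving also appears in the survey of Wildhagen et al. (2021). These guarantees bound the level from below. They leave open whether a typical plant does better, or whether another terminal cost would.

In this work, we show that neither happens, up to an additive constant. Theorem 1 applies to smooth plants with an interior equilibrium and a generic linearization, and to every terminal cost that is minimal at the equilibrium with a full bucket. Along trajectories that converge without hitting the origin, the level ends up below $e+Dc$. For $N-M\ge b/g$, such a controller keeps a reserve worth fewer than $D$ transmissions, however large the bucket. Proposition 1 shows that no single $D$ serves all plants.

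For almost all unconstrained linear plants and initial states, with a fixed quadratic terminal weight, we verify that the origin is never hit. In that setting, the traffic also never dies out (Theorem 2), and the second mechanism of JWA loses convergence when its direct link is removed (Theorem 3).

The reason for the ceiling is the following. A controller with a surplus of tokens can imitate the linear quadratic regulator (LQR) and still predict a full bucket at the end of its horizon. Optimality then forces it to do so. The LQR changes its input more often than the TS can sustain, so the surplus disappears.

That a receding horizon can postpone an action forever is known from examples, such as one in Müller and Grüne (2016). Two other ideas are borrowed. The pigeonhole step in Lemma 2 is standard in predictive control (Grimm et al., 2005). Lemma 4(ii) is related to Theorem 4 of Wildhagen et al. (2019), by which one extra transmission strictly improves on periodic control outside a pathological case.

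Section 2 fixes the setup and recalls the guarantee of JWA. Section 3 proves the ceiling, and Section 4 treats linear plants. Section 5 works out an example, and Section 6 concludes.

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean and induced norms, and $\|v\|_S^2=v^TSv$. "Almost every" refers to Lebesgue measure.

## 2. Problem Setup and Known Guarantee

### 2.1 Plant and Network

The plant is
$$x_p(k+1)=f_p(x_p(k),u_p(k)),\qquad f_p(0,0)=0,$$
with $x_p\in\mathbb X_p\subseteq\mathbb R^n$ and $u_p\in\mathbb U_p\subseteq\mathbb R^{n_u}$. A transmission, $\gamma(k)=1$, lets the controller choose $u_p(k)$. If $\gamma(k)=0$, the step is *silent* and the actuator applies $u_s(k):=u_p(k-1)$. The bucket level obeys
$$\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\;b\},\qquad \beta(k)\in\mathbb I_{[0,b]}, \tag{1}$$
with integers $1\le g<c\le b$. Let $q:=\lceil c/g\rceil$. The overall state is $x=(x_p,u_s,\beta)$, and the stage cost is $\ell=\|x_p\|_Q^2+\|u_p\|_R^2$ with $Q,R>0$.

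### 2.2 Rollout Control Scheme

Fix $1\le M\le N$. At each time $jM$, the controller minimizes
$$\sum_{i=0}^{N-1}\ell(i|jM)+V_f(x(N|jM))$$
subject to the dynamics, the constraints above and $x(N|jM)\in\mathbb X_f$. We denote the optimal value by $V^*(x(jM))$.

A feasible point is a *candidate*, a minimizer is a *plan*, and its sequence of decisions $\gamma$ is a *schedule*. The first $M$ steps of the plan, called a *block*, are applied. A *closed loop* is any infinite trajectory generated in this way, with ties broken arbitrarily. Throughout,
$$e:=\max\{0,\;b-(N-M)g\}.$$

### 2.3 Known Guarantee

We call the following choices of JWA the *standard design*.

- The ratio $c/g$ is not an integer, $M$ is a multiple of $q$, and $\mathbb X_p$, $\mathbb U_p$ are closed.
- There are a closed set $\mathbb X_{f,p}\subseteq\mathbb X_p$ containing the origin, a map $k_p:\mathbb X_{f,p}\to\mathbb U_p$ and a continuous positive definite function $V_{f,p}$ with the following property. From any $x_p\in\mathbb X_{f,p}$, holding $k_p(x_p)$ for $q$ steps keeps the state in $\mathbb X_p$, returns it to $\mathbb X_{f,p}$, and lowers $V_{f,p}$ by at least the accumulated stage cost.
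- The terminal cost is $V_f=V_{f,p}(x_p)+\sigma(b^2-\beta^2)$ with $\sigma>0$.
- The terminal region is $\mathbb X_f=\mathbb X_f'\cup\mathbb X_f''$, where $\mathbb X_f'=\{0\}\times\{0\}\times\mathbb I_{[0,c-g-1]}$ and $\mathbb X_f''=\mathbb X_{f,p}\times\mathbb U_p\times\mathbb I_{[c-g,b]}$.

Theorem 1 of JWA states that, in this design, initial feasibility implies feasibility at all sampling instants, $(x_p,u_s)\to0$, and
$$\beta(jM)\ge e\quad\text{for all large }j. \tag{2}$$
The terminal decrease inequality in their proof, applied to the shifted plan, also shows that $V^*(x(jM))$ is nonincreasing.

**Remark 1.** A plan ending in $\mathbb X_f'$ costs at least $\sigma(b^2-(c-g-1)^2)$. If $V^*(x(0))$ is smaller than this, no plan ever ends in $\mathbb X_f'$, and the trajectory is also a closed loop for the terminal region $\mathbb X_f''$. For an unconstrained linear plant with $\mathbb X_{f,p}=\mathbb R^n$, this holds whenever $(x_p(0),u_s(0))$ is small enough. Indeed, the silent candidate ends with at least $c$ tokens, so it costs at most $\sigma(b^2-c^2)+o(1)$.

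## 3. Confining the Bucket Level to the Lower Edge of the Sector

### 3.1 Preliminaries

**Assumption 1.** The map $f_p$ is continuously differentiable near the origin, the origin is interior to $\mathbb X_p\times\mathbb U_p$, and the linearization $(A,B)$ at the origin is controllable.

Let $P$ be the stabilizing solution of the discrete-time Riccati equation for $(A,B,Q,R)$. Put $W=R+B^TPB$, $K=-W^{-1}B^TPA$ and $F=A+BK$. Then $F$ is Schur stable, and for all $\xi,v$,
$$\|\xi\|_Q^2+\|v\|_R^2=\|\xi\|_P^2-\|A\xi+Bv\|_P^2+\|v-K\xi\|_W^2. \tag{3}$$

The next assumption says that the LQR needs more updates than the TS sustains.

**Assumption 2.** There is an integer $T\ge1$ such that, for every $\xi\ne0$, we have $KF^i\xi\ne KF^{i-1}\xi$ for more than $Tg/c$ indices $i\in\mathbb I_{[1,T]}$.

**Lemma 1.** *Fix $Q$, $R$ and an integer $T>(n-1)c/(c-g)$. Almost every pair $(A,B)$ is controllable and satisfies Assumption 2 with this $T$.*

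**Proof.** Almost every pair is controllable. The set of stabilizable pairs is open. It is also connected, since $(tA,B)$ stays stabilizable for $t\in[0,1]$ and every pair $(0,B)$ is stabilizable. On this set, $P$ is real analytic in $(A,B)$. This follows from the implicit function theorem, because the derivative $X\mapsto F^TXF-X$ of the Riccati equation is invertible.

Fix integers $0\le i_1<\dots<i_n$. Let $\Delta(A,B)$ be the determinant whose $j$-th row is the first row of $KF^{i_j}$. We show that the analytic function $\Delta$ is not identically zero.

Take $A=\operatorname{diag}(a_1,\dots,a_n)$ with distinct $a_l\in(0,1)$, and $B=sB_0$. As $s\to0$, we have $F\to A$ and $K/s\to-R^{-1}B_0^TP_0A$, where $P_0>0$ is the Riccati solution for $B=0$. Since $P_0A$ is invertible, we can choose $B_0$ so that this limit has first row $(1,\dots,1)$. Then $\Delta/s^n\to\det(a_l^{i_j})$, which is nonzero by Descartes' rule of signs.

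Hence, for almost every $(A,B)$, all these determinants are nonzero. For $\xi\neq0$, we have $(F-I)\xi\ne0$, so $KF^{i-1}(F-I)\xi$ vanishes for at most $n-1$ indices $i$. Finally, $T-(n-1)>Tg/c$. $\square$

Only one property of the terminal ingredients is needed.

**Assumption 3.** The point $(0,0,b)$ belongs to $\mathbb X_f$ and minimizes $V_f$ over $\mathbb X_f$.

This covers the standard design with any $\sigma$. It also covers costs that couple the plant state to the bucket level, and the hard constraint $\beta(N|jM)=b$. We normalize $V_f(0,0,b)=0$.

**Lemma 2.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. There are an integer $m\geq1$ and a radius $\rho>0$, depending only on $\varepsilon$, the plant with its constraints, $Q$ and $R$, such that every closed loop under Assumption 3 satisfies*
$$\|u_p(k)-Kx_p(k)\|\le\varepsilon\|x_p(k)\|\quad\text{whenever}\quad \|x_p(k)\|\le\rho,\ \ \beta(k)\ge e+mc.$$

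**Proof.** The map from $n$ inputs to the plant state after $n$ steps has a surjective derivative at the origin. By the implicit function theorem, every small $\xi$ can be steered to the origin in $n$ steps with states and inputs of size $O(\|\xi\|)$. These steps are admissible and cost at most $C_1\|\xi\|^2$ for a constant $C_1$.

Fix an integer $L\ge1$ and let $m=L+n+1$. Write $k=jM+i$ with $0\le i<M$, and put $H=N-i$. The last $H$ steps of the current plan are optimal for the problem with horizon $H$ and initial state $x(k)$. Denote their plant states and inputs by $\xi_t,v_t$, and their summed stage cost by $J$. Thus $\xi_0=x_p(k)$ and $v_0=u_p(k)$. Put $r=\|\xi_0\|$. All $o(\cdot)$ terms below refer to $r\to0$ for fixed $L$, and are uniform in the TS, $N$, $M$ and the terminal ingredients.

*Upper bound on $J$.* Consider the candidate that applies the feedback $K$ for $L$ steps, steers to the origin in $n$ steps, transmits the input $0$, and then stays silent. It transmits in its first $m$ steps only. From $b\ge\beta(k)\ge e+mc$ we obtain
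$$H\ge N-M\ge m,\qquad \beta(k)-m(c-g)\ge0,\qquad \beta(k)+Hg-mc\ge b.$$
So the candidate fits in the horizon, respects the TS and ends at $(0,0,b)$. For small $r$, it also respects the plant constraints. Its state at step $t\le L$ is $F^t\xi_0+o(r)$. Since $V_f\ge0$, optimality and (3) give
$$J\le\|\xi_0\|_P^2+C_1\|F^L\|^2r^2+o(r^2). \tag{4}$$
In particular, $J\le C_2r^2$ for small $r$, with $C_2$ independent of $L$.

*Lower bound on $J$.* Since $Q,R>0$, all $\xi_t,v_t$ with $t<H$ are $O(r)$. Hence $\xi_{t+1}=A\xi_t+Bv_t+o(r)$. As $L<H$, some $\tau\in\mathbb I_{[1,L]}$ satisfies $\|\xi_\tau\|_Q^2\le C_2r^2/L$. Therefore $\|\xi_\tau\|_P^2\le C_3r^2/L$, with $C_3$ independent of $L$. Summing (3) over $t<\tau$ yields
$$J\ge\|\xi_0\|_P^2-C_3r^2/L+\|v_0-K\xi_0\|_W^2+o(r^2). \tag{5}$$

Together, (4) and (5) give
$$\|v_0-K\xi_0\|_W^2\le\big(C_1\|F^L\|^2+C_3/L\big)r^2+o(r^2).$$
The bracket tends to zero as $L\to\infty$. Choose first $L$ large and then $\rho$ small. $\square$

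**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. There are $m$ and $\rho>0$, depending only on the plant with its constraints, $Q$, $R$ and $g/c$, with the following property. If a closed loop under Assumption 3 satisfies*
$$0<\|x_p(t)\|\le\rho,\qquad\beta(t)\ge e+mc\qquad\text{for all }t\in\mathbb I_{[k,k+T]},$$
*then it transmits more than $Tg/c$ times during $\mathbb I_{[k+1,k+T]}$.*

**Proof.** Let $\nu=\lfloor Tg/c\rfloor+1$. The $\nu$-th largest of the numbers $\|KF^i\xi-KF^{i-1}\xi\|$, $i\in\mathbb I_{[1,T]}$, is continuous in $\xi$. By Assumption 2, it is positive on the unit sphere. It is therefore at least $\mu\|\xi\|$ for some $\mu>0$.

For $\varepsilon\in(0,1]$, take $m$ and $\rho$ from Lemma 2. Shrink $\rho$ so that $\|f_p(\xi,v)-A\xi-Bv\|\le\varepsilon\|\xi\|$ whenever $\|v-K\xi\|\le\|\xi\|\le\rho$. On the window, we then have
$$\|x_p(t+1)-Fx_p(t)\|\le(\|B\|+1)\,\varepsilon\,\|x_p(t)\|.$$
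Induction over $i\in\mathbb I_{[0,T]}$ gives
$$\|u_p(k+i)-KF^ix_p(k)\|\le C_4\,\varepsilon\,\|x_p(k)\|,$$
where $C_4$ depends only on $A$, $B$, $K$ and $T$. Choose $\varepsilon$ with $2C_4\varepsilon<\mu$. Then $u_p(k+i)\ne u_p(k+i-1)$ for at least $\nu$ indices $i\in\mathbb I_{[1,T]}$. Each such change requires a transmission. $\square$

### 3.2 Upper Bound on the Bucket Level

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are an integer $D$ and a radius $\rho>0$, depending only on the plant with its constraints, $Q$, $R$ and $g/c$, such that the following holds for all $b$, $N$, $M$ and all terminal ingredients satisfying Assumption 3. If a closed loop satisfies $0<\|x_p(k)\|\le\rho$ for all $k\ge k_0$, then*
$$\beta(k)<e+Dc\qquad\text{for all }k>k_0+bT.$$

**Proof.** Take $m$ and $\rho$ from Lemma 3, and put $D=m+T+1$. Suppose that $\beta(t)\ge e+Dc$ at some time $t>k_0+T$. The level rises by at most $g<c$ per step, so $\beta\ge e+mc$ throughout $\mathbb I_{[t-T-1,t-1]}$. By Lemma 3, more than $Tg/c$ transmissions occur during $\mathbb I_{[t-T,t-1]}$. They consume more than the $Tg$ tokens arriving in that time, so (1) gives
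$$\beta(t-T)\ge\beta(t)+1.$$
If $t>k_0+bT$, this argument can be applied $b$ times in succession. It yields $\beta(t-bT)\ge\beta(t)+b>b$, which is impossible. $\square$

Combining the theorem with (2) locates the bucket level from both sides.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that the standard design is used. Every closed loop with $x_p(k)\ne0$ for all $k$ satisfies, for all large $j$ and $k$,*
$$e\le\beta(jM),\qquad\beta(k)<e+Dc.$$
*If $\min\{b,(N-M)g\}\ge Dc$, then the bucket is full only finitely often, and*
$$\lim_{k\to\infty}\frac1k\sum_{t<k}\gamma(t)=\frac gc.$$

**Proof.** The standard design gives $x_p\to0$ and (2), so Theorem 1 yields the first claim. The additional condition is equivalent to $e+Dc\le b$. Then the minimum in (1) is eventually inactive, and $c\sum_{t<k}\gamma(t)-kg$ stays bounded. $\square$

**Remark 2.** Theorem 1 needs neither a decrease condition nor $c/g\notin\mathbb I$. The terminal ingredients may also change from one optimization to the next, provided that each choice satisfies Assumption 3. With $M=1$, the theorem thus covers the scheme of Wildhagen and Allgöwer (2019), with or without an added terminal cost on the bucket that is minimal at $b$.

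### 3.3 Dependence of the Constant on the Plant

The constant in Theorem 1 is uniform in the design parameters. It cannot also be uniform in the plant, since a slow plant spreads its transmissions over the horizon.

**Proposition 1.** *Let $c/g\notin\mathbb I$, $M=q\le N$ and $b\ge Ng$. Consider the unconstrained plant $x_p(k+1)=x_p(k)+su_p(k)$ with $Q=R=1$, $\mathbb X_{f,p}=\mathbb R$, $V_{f,p}=(2/s)x_p^2$ and any $\sigma>0$. For all sufficiently small $s>0$ outside a countable set, this is a standard design that has a closed loop with $x_p(k)\ne0$ for all $k$ and*
$$\limsup_{k\to\infty}\beta(k)\ge\bar\beta:=b-Ng+c\lfloor N/q\rfloor.$$

These plants satisfy Assumptions 1 and 2 with $T=1$. Moreover, $\bar\beta\ge e+(\lfloor N/q\rfloor-2)c$, and $N$ is arbitrary. Hence no single $D$ works for all plants.

**Proof.** For $s\le1/q$, holding $k_p(x_p)=-x_p$ for $q$ steps costs at most $2qx_p^2$. It lowers $V_{f,p}$ by $(4q-2q^2s)x_p^2\ge2qx_p^2$, so the design is standard.

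Take $u_s(0)=0$ and a nonzero $x_p(0)$ small enough for Remark 1. For fixed schedules, each plan minimizes a quadratic function of the transmitted values. As $s\to0$, its Hessian tends to a positive diagonal matrix and its linear term stays bounded. Thus $x_p(k)/x_p(0)$ is a rational function of $s$ that tends to $1$. Excluding the zeros of these countably many functions gives $x_p(k)\ne0$ for all $k$.

By (2) and $(x_p,u_s)\to0$, the silent candidate eventually ends at level $b$, and its cost tends to zero. Hence all late plans end at level $b$.

Suppose that $\beta(k)<\bar\beta$ for all large $k$. The number $\nu$ of transmissions in a late plan then satisfies $\nu c\le\beta(jM)+Ng-b<c\lfloor N/q\rfloor$. We claim that at most one of them lies in the applied block.

Let the first transmission occur at step $i<q$, at the plant state $\xi\ne0$. The transmissions divide the remaining $H=N-i>\nu q$ steps into hold intervals of lengths $h_1,\dots,h_\nu$. Let $v^\circ$ minimize the plant part of the cost over these $H$ steps when every step may have its own input, and let $\xi^\circ$ be the resulting states. The excess cost of any other input sequence $v$ is $\|v-v^\circ\|_{\mathcal H}^2$, where $\mathcal H=I+O(s)$. The optimality conditions give
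$$v_t^\circ-v_{t-1}^\circ=s\xi_t^\circ=s\xi\,(1+O(s)).$$
So $v^\circ$ is nearly a ramp, and the least excess for the given lengths is
$$s^2\xi^2\Big(\sum_{l=1}^{\nu}\frac{h_l^3-h_l}{12}+O(s)\Big).$$
There are finitely many partitions, and $h^3$ is strictly convex. For small $s$, a balanced partition, whose lengths differ by at most one, is therefore strictly cheaper than every unbalanced one.

Balanced lengths are at least $q$, so the corresponding schedule respects the TS. By (1), its terminal level is the minimum of $\beta(jM)+Ng-\nu c$ and the numbers $b+(N-t)g-c\nu_t$, $t\in\mathbb I_{[1,N]}$. Here $\nu_t\le(N-t)/q$ counts the transmissions from step $t$ on. This minimum is $b$. Hence the plan is balanced, and the claim follows.

Since $\bar\beta\le b$, no tokens are discarded at late times. Each late block therefore raises the level by at least $qg-c\ge1$, a contradiction. $\square$

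## 4. Linear Plants in General Position

### 4.1 Modified Setup

We now show that the hypothesis $x_p(k)\ne0$ is typically satisfied for linear plants. The same argument limits the two mechanisms of JWA in further ways, also for short horizons. In this section, a term $\ell_\beta(\beta)$ may be added to the stage cost.

**Assumption 4.** The plant is $x_p(k+1)=Ax_p(k)+Bu_p(k)$ without constraints, and $M\ge q$. The terminal cost is $\|x_p\|_{P_f}^2+V_{f,\beta}(\beta)$ with $P_f>0$. The terminal region is $\mathbb R^n\times\mathbb R^{n_u}\times\mathbb I_{[\beta_f,b]}$ with $0\le\beta_f\le c$.

The silent candidate is then always feasible. We call the cost without $\ell_\beta$ and $V_{f,\beta}$ the *plant cost*, and we call $(A,B,x_p(0),u_s(0))$ the *data*.

**Lemma 4.** *Fix $Q$, $R$, $P_f$, $N$ and $M$. For almost all data, every closed loop under Assumption 4 has the following properties.*

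1. *For all $k$, $x_p(k)\ne0$ and $u_p(k)\ne0$.*
2. *Inserting a transmission at any silent step of any plan, and reoptimizing the transmitted values, strictly lowers the plant cost.*

We refer to these as properties (i) and (ii).

**Proof.** Fix the schedules of finitely many successive plans. The transmitted values of each plan solve a linear system whose matrix is positive definite and polynomial in $(A,B)$. All states and inputs are therefore rational functions of the data, without real poles. There are countably many choices of schedules. It thus suffices to show that each quantity in question is nonzero for some data.

Take $A=aI$ with $a>0$, $x_p(0)=\xi\ne0$, $u_s(0)\ne0$ and $B=sB_0$, where $B_0$ has first column $\xi$. We let $s\to0$ first and then take $a$ small. Index the predicted states $\xi_t$ and inputs $v_t$ by absolute time. Then $\xi_t\to a^t\xi$, so $x_p(k)$ is not identically zero.

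For a plan ending at time $E$, half the gradient of the plant cost with respect to $v_t$ is $Rv_t+B^T\lambda_{t+1}$, where $\lambda_E=P_f\xi_E$ and $\lambda_t=Q\xi_t+a\lambda_{t+1}$. Hence
$$\lim_{s\to0}\lambda_t=a^t\big(S\xi+O(a)\big), \tag{6}$$
with $S=Q$ for $t<E$ and $S=P_f$ for $t=E$.

Suppose that a plan transmits the value $v$ at time $t_0$ and holds it for $h$ steps. Optimality gives $hRv=-\sum_{t=t_0}^{t_0+h-1}B^T\lambda_{t+1}$. By (6),
$$\lim_{s\to0}\frac{Rv}{s}=-\frac{a^{t_0+1}}{h}\big(B_0^TS\xi+O(a)\big), \tag{7}$$
where $S$ is $Q$ or $P_f$. The first entry of $B_0^TS\xi$ is $\xi^TS\xi>0$, so $v$ is not identically zero. Every applied input is such a value or equals $u_s(0)$. This proves (i).

Now let a plan be silent at time $t_1$, holding the value $v$. Let $t_2$ be its next transmission time, or its end if there is none. A transmission at $t_1$ frees the common input on $\mathbb I_{[t_1,t_2-1]}$. Half the gradient with respect to that input is
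$$G=\sum_{t=t_1}^{t_2-1}\big(Rv+B^T\lambda_{t+1}\big).$$
If nothing has been transmitted before $t_1$, then $G\to(t_2-t_1)Ru_s(0)\ne0$. Otherwise, $v$ was transmitted at some time $t_0<t_1$, by this plan or an earlier one. By (6), the terms $B^T\lambda_{t+1}$ contribute only $O(a^{t_0+2})$ to $\lim G/s$. The term (7) dominates, so $G$ is not identically zero. A nonzero gradient permits a strict decrease, which proves (ii). $\square$

**Corollary 2.** *Fix $Q$, $R$, $P_f$, $\sigma$, $N$, $M$ and the TS, and let $\ell_\beta=0$. Consider the unconstrained linear plants for which $V_{f,p}=\|x_p\|_{P_f}^2$ and $\mathbb X_{f,p}=\mathbb R^n$ give a standard design. For almost every such plant and almost every sufficiently small $(x_p(0),u_s(0))$, the conclusions of Corollary 1 hold for every closed loop.*

**Proof.** Lemma 1 gives Assumptions 1 and 2. By Remark 1, each closed loop is also one under Assumption 4, with $\beta_f=c-g$. Lemma 4(i) and Fubini's theorem give $x_p(k)\ne0$. $\square$

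**Remark 3.** The null set in Lemma 4 depends on $P_f$. The lemma therefore does not cover a weight that is a prescribed function of $(A,B)$, such as the solution of a lifted Riccati equation. Theorem 1 applies to such weights, but its hypothesis $x_p(k)\ne0$ is not verified for them here.

### 4.2 Transmission Rate in the Converged State

A controllable linear plant can be brought to rest with $n+1$ consecutive transmissions, if the bucket affords them. Nevertheless, the rollout controller keeps communicating.

**Theorem 2.** *Suppose that Assumption 4 holds with $\ell_\beta=0$ and arbitrary $V_{f,\beta}$. For data outside the null set of Lemma 4, every closed loop satisfies*
$$\liminf_{k\to\infty}\frac1k\sum_{t<k}\gamma(t)\ge\frac1{3q-2}.$$
*If $N=M=q$ and $\beta(jq)=b$ for all large $j$, then every late block contains exactly one transmission.*

**Proof.** Call a step *idle* if it is silent and starts with a full bucket. No plan contains $q$ consecutive idle steps. Otherwise, a transmission could be inserted at the first of them, and the bucket would be full again after the last. This preserves feasibility and the terminal level, and it lowers the cost by Lemma 4(ii).

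Since $M\ge q$, a run of idle steps in closed loop meets at most two blocks. Its length is thus at most $2q-2$, and it is followed by a transmission.

The nonnegative integer $\lceil(b-\beta)/g\rceil$ is unchanged by an idle step. It falls by one at every other silent step, and it rises by at most $q-1$ at a transmission. If the first $k$ steps contain $\nu$ transmissions, then
$$k\le\nu+\big(\lceil b/g\rceil+(q-1)\nu\big)+(2q-2)(\nu+1).$$
This proves the first claim.

In the second case, every late block starts and ends with a full bucket. It cannot be silent throughout, and it cannot contain two transmissions because $2c>qg$. $\square$

### 4.3 Stage Cost without the Direct Link

The second mechanism of JWA uses $\ell_\beta=\psi(b^2-\beta^2)$ with $\psi>0$, $V_{f,\beta}=\sigma(b^2-\beta^2)$ and $\beta_f=0$. They remark that their convergence proof breaks down if such a stage cost is used without the direct link. The next result shows that convergence itself breaks down.

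**Theorem 3.** *Suppose that Assumption 4 holds and that $\ell_\beta$ and $V_{f,\beta}$ are strictly decreasing. For data outside the null set of Lemma 4, no closed loop satisfies $(x_p(k),u_s(k))\to0$.*

**Proof.** Let $\eta>0$ be the smallest decrease of $\ell_\beta$ or $V_{f,\beta}$ between consecutive levels. By (1), the level of any candidate is at most that of the silent candidate at every step. It is strictly lower immediately after a transmission. A candidate that transmits therefore pays at least $\eta$ more in bucket costs.

Suppose that $(x_p,u_s)\to0$. Then the plant cost of the silent candidate is eventually below $\eta$, so all late plans are silent. The input $u_p(k)$ is eventually constant and tends to zero, so it is eventually zero. This contradicts Lemma 4(i). $\square$

## 5. Numerical Example

The following example can be checked by hand. Take the unconstrained integrator $x_p(k+1)=x_p(k)+u_p(k)$ with $R=1$ and $Q=\pi^2$. As in the example of JWA, let $c=8$, $g=3$ and $M=q=3$. Allow any $b\ge22$ and any $\sigma>0$.

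With $k_p(x_p)=-x_p/3$, the plant reaches the origin in three steps at cost $(14Q/9+1/3)x_p^2$. Hence $V_{f,p}=2Qx_p^2$ gives a standard design. Let $\beta(0)=b$, $u_s(0)=0$ and $0<(Q+1)x_p(0)^2<\sigma(b^2-16)$.

For $N=3$, (2) gives $\beta(3j)=b$ for all large $j$. Now let $N\ge b/3+4$.

Whenever $\beta(k)\ge10$, the controller can transmit $-x_p(k)$, then transmit $0$, and still end its horizon with a full bucket. This candidate costs $(Q+1)x_p(k)^2$. At $k=0$, it shows that Remark 1 applies. For fixed schedules, $x_p(k)/x_p(0)$ is then a rational function of $Q$ with rational coefficients, and it equals $1$ at $Q=0$. Since $\pi^2$ is transcendental, $x_p(k)\ne0$ for all $k$.

Write $u_p(k)=-\theta x_p(k)$ at a time with $\beta(k)\ge10$. Comparison with the same candidate gives $\theta^2+Q(1-\theta)^2\le1$, that is,
$$0.8<\frac{Q-1}{Q+1}\le\theta\le1.$$
If also $\beta(k+1)\ge10$, then
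$$|u_p(k+1)|\le|x_p(k+1)|<0.2\,|x_p(k)|<|u_p(k)|,$$
which forces $\gamma(k+1)=1$. If one of these two levels is below $10$, then $\beta(k+2)\le15$. In both cases,
$$\beta(k+2)\le\max\{15,\;\beta(k+1)-5\}.$$

Thus the level is eventually at most $15$, for every bucket size $b\ge22$ and every weight $\sigma$. For $b=22$ and $N\ge12$, this holds for all $k\ge3$. The plant converges, the bucket is never full again, and the transmission rate is the maximal $3/8$.

## 6. Summary and Outlook

For smooth plants with an interior equilibrium and a generic linearization, we bounded the bucket level from above along trajectories that converge without hitting the origin. The bound holds for every terminal cost that is minimal at the equilibrium with a full bucket. It matches the lower bound of JWA up to a constant that necessarily depends on the plant. Along these trajectories, a terminal cost can therefore maintain a nearly full large bucket only if $(N-M)g$ is small compared with $b$.

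For almost all unconstrained linear plants and initial states, with a fixed quadratic terminal weight, we also showed that the transmission rate stays bounded away from zero. In the same setting, strictly decreasing stage and terminal costs on the bucket prevent convergence when there is no direct link. These results do not exclude other stage costs on the bucket.

We have not optimized $D$, and its exact dependence on the closed-loop poles of the LQR remains open. It would also be useful to know whether the ceiling persists in a probabilistic sense under small random disturbances.
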